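# A SHORT PROOF OF WAHBA'S THEOREMS ON SPLINES ON THE SPHERE

Claude

*Autonomous unpublished manuscript*

**Abstract.** We give a direct proof of Wahba's formulas for the interpolating and smoothing splines and pseudo-splines on the sphere, for data at distinct points and any real order $m>1$. The four minimization problems are solved together by expanding one square, and the kernel matrix is shown to be nonsingular by testing against products of squared distances. When $2m$ is an integer, one differentiation gives a three-term recurrence for the closed form of the pseudo-spline kernel. Besides calculus and linear algebra, the proof uses only the standard properties of spherical harmonics. It requires no representer theorem, no characterization of positive definite functions and no machine computation.

**Key words.** splines on the sphere, pseudo-splines, spherical harmonics, smoothing

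## 1. Introduction

Suppose that a quantity has been observed at $n\ge1$ distinct points $P_1,\dots,P_n$ of the unit sphere $S$, with results $z_1,\dots,z_n$, and that a smooth function on all of $S$ is to be fitted to the observations. On the circle one would measure the roughness of $u$ by $\int (u^{(m)})^2$. The corresponding measure on the sphere, used by Wahba [12], is

$$
J_m(u)=\int_S |D_mu|^2\,dP,\qquad
D_m=\begin{cases}\Delta^{m/2},& m\text{ even},\\ \nabla\Delta^{(m-1)/2},& m\text{ odd},\end{cases}
\tag{1.1}
$$

where $m=2,3,\dots$, $\Delta$ is the Laplace–Beltrami operator and $\nabla$ is the surface gradient. The problems are to find $u$ in the Sobolev space $\mathcal H_m(S)$ which minimizes

$$
\text{A)}\qquad J_m(u)\quad\text{subject to } u(P_i)=z_i,\quad i=1,\dots,n,
$$

or, for a given $\lambda>0$,

$$
\text{B)}\qquad \frac1n\sum_{i=1}^n\bigl(u(P_i)-z_i\bigr)^2+\lambda J_m(u).
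$$

Theorem 1 of [12] expresses the solutions through a kernel given by a Legendre series. Theorem 2 does the same for an equivalent penalty $Q_m$ whose kernel is an elementary function; those solutions are called pseudo-splines. We prove both theorems, including uniqueness, and their extension to general linear data.

The proof in [12] constructs a reproducing kernel Hilbert space and then invokes two lemmas of Kimeldorf and Wahba [9]. It does not discuss the nonsingularity of the kernel matrix, which the formula for A) requires. The elementary expressions are obtained from integral tables and computer algebra; see also the erratum [13]. Beatson and zu Castell [3, §§ 2, 3] give a fuller derivation of the first theorem. They show that the kernel is reproducing and then semi-reproducing, take its strict positive definiteness from the characterization of Chen, Menegatto and Sun [5], and apply a general minimization theorem of Strauss. Dunitz [6] gives a recent detailed exposition, again in a reproducing kernel space. See Freeden [7] for an approach through Green's functions, and Sire, Pereira and Romary [11] for a statement on compact manifolds in which positive definiteness of the matrix is a hypothesis.

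The present proof is simpler in three respects. First, the kernel theory and the theorem on strict positive definiteness are both replaced by the single identity (2.7), which is immediate in suitable coordinates. Second, one line, (2.12), replaces the general minimization theorems, and it covers interpolation and smoothing for both penalties. Third, the table of closed forms is replaced by a recurrence that can be checked by differentiating a product.

The devices which we combine are not new. Verifying a proposed spline by showing that a cross term vanishes goes back to Holladay [8]. For smoothing as a minimum norm problem in a product space, see Anselone and Laurent [1] and de Boor [4]. Feature coordinates, with the residuals as additional unknowns, are used in ridge regression by Saunders, Gammerman and Vovk [10]. The link between strict positive definiteness and polynomial interpolation appears in Xu and Cheney [14]. The weights in § 3 and the beta integral that sums their series are Wahba's. Our recurrence is a classical reduction formula of the kind she used, applied to powers of $1-h$ instead of powers of $h$, so that it acts directly on the required integrals.

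Section 2 treats A) and B) for a general sequence of weights. Section 3 specializes to $Q_m$ and evaluates its kernel.

## 2. Spherical harmonics and the two minimization problems

Let $Y_\nu^k$, $\nu\ge0$, $|k|\le\nu$, be the real normalized spherical harmonics, and let $p_\nu$ be the Legendre polynomials. We use the following textbook facts; see Atkinson and Han [2]. The $Y_\nu^k$ are an orthonormal basis of $\mathcal L_2(S)$, $Y_0^0$ is constant, and $\Delta Y_\nu^k=-\nu(\nu+1)Y_\nu^k$. Every polynomial on $\mathbb R^3$ agrees on $S$ with a finite linear combination of them. Also $|p_\nu|\le p_\nu(1)=1$ on $[-1,1]$, and

$$
\sum_{k=-\nu}^{\nu}Y_\nu^k(P)Y_\nu^k(P')=\frac{2\nu+1}{4\pi}\,p_\nu(P\cdot P'),
\tag{2.1}
$$

$$
\sum_{\nu=0}^\infty h^\nu p_\nu(x)=(1-2hx+h^2)^{-1/2},\qquad 0\le h<1,\quad |x|\le1 .
\tag{2.2}
$$

For $u\in\mathcal L_2(S)$ write $u_{\nu k}=\int_S uY_\nu^k\,dP$, and let $\bar u$ be the mean of $u$ over $S$. Fix weights satisfying

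$$
w_\nu>0\quad(\nu\ge1),\qquad \sum_{\nu=1}^\infty(2\nu+1)w_\nu<\infty,
\tag{2.3}
$$

and put

$$
E(u)=\sum_{\nu=1}^\infty\sum_{k=-\nu}^{\nu}\frac{u_{\nu k}^2}{w_\nu},\qquad
\mathcal H=\{u\in\mathcal L_2(S):E(u)<\infty\}.
\tag{2.4}
$$

The weights $w_\nu=[\nu(\nu+1)]^{-m}$ satisfy (2.3) for every real $m>1$. For these weights $\mathcal H$ is, by definition, $\mathcal H_m(S)$, and we write $J_m$ for $E$. This agrees with (1.1) when $m$ is an integer. Indeed, for a finite sum of harmonics Green's formula gives $\int|D_mu|^2=\int u(-\Delta)^mu=E(u)$. For general $u\in\mathcal H_m(S)$, the images under $D_m$ of the partial sums of $u$ are therefore Cauchy in $\mathcal L_2$. Their limit is the weak derivative $D_mu$, and the equality passes to the limit.

We shall solve A) and B) over $\mathcal H$, with $E$ in place of $J_m$. Define the sequence

$$
F(P)=\bigl(\sqrt{w_\nu}\,Y_\nu^k(P)\bigr)_{\nu\ge1,\ |k|\le\nu}.
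$$

By (2.1) and (2.3) it lies in $\ell^2$, and

$$
G(P,P'):=F(P)\cdot F(P')=\frac1{4\pi}\sum_{\nu=1}^\infty(2\nu+1)\,w_\nu\,p_\nu(P\cdot P').
\tag{2.5}
$$

For $a\in\ell^2$ the series $a\cdot F(P)$ converges uniformly on $S$, since by Cauchy's inequality the terms with $\nu>N$ contribute at most $|a|\bigl(\sum_{\nu>N}(2\nu+1)w_\nu/4\pi\bigr)^{1/2}$. Taking $a_{\nu k}=u_{\nu k}/\sqrt{w_\nu}$, we see that the members of $\mathcal H$ are exactly the functions

$$
u=\bar u+a\cdot F,\qquad \bar u\in\mathbb R,\quad a\in\ell^2,\qquad\text{and that}\quad E(u)=|a|^2 .
\tag{2.6}
$$

Point values always refer to this continuous representative.

Given $\mathbf c\in\mathbb R^n$, put $b=\sum_i c_iF(P_i)$. Then (2.6) gives

$$
a\cdot b=\sum_{i=1}^n c_i\,u(P_i)-\bar u\sum_{i=1}^n c_i
\qquad\text{for every } u=\bar u+a\cdot F\in\mathcal H .
\tag{2.7}
$$

We use this identity twice.

*The linear system.* Let $G_n$ be the matrix with entries $G(P_i,P_j)$, so that $\mathbf c'G_n\mathbf c=|b|^2$. If $b=0$, the right side of (2.7) vanishes for every polynomial $u$. The polynomial $\prod_i|P-P_i|^2$ is zero at all the data points and has positive mean, so $\sum c_i=0$. With its $j$th factor omitted it is zero at all the data points except $P_j$, so $c_j=0$. Hence $G_n$ is positive definite.

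Let $\lambda\ge0$, $\mu=n\lambda$, $M=G_n+\mu I$, $T=(1,\dots,1)'$ and $\mathbf z=(z_1,\dots,z_n)'$. Since $M$ is positive definite, elimination of $\mathbf c$ shows that the system

$$
(G_n+n\lambda I)\mathbf c+dT=\mathbf z,\qquad T'\mathbf c=0
\tag{2.8}
$$

has exactly one solution, namely

$$
d=(T'M^{-1}T)^{-1}T'M^{-1}\mathbf z,\qquad
\mathbf c=M^{-1}\bigl[I-T(T'M^{-1}T)^{-1}T'M^{-1}\bigr]\mathbf z .
\tag{2.9}
$$

With these coefficients define $s=d+b\cdot F\in\mathcal H$, that is,

$$
s(P)=\sum_{i=1}^n c_i\,G(P,P_i)+d .
\tag{2.10}
$$

*The minimum.* Consider the problem of minimizing, over $u\in\mathcal H$ and $\mathbf e\in\mathbb R^n$,

$$
\Phi(u,\mathbf e)=E(u)+\mu|\mathbf e|^2\quad\text{subject to}\quad u(P_i)+\mu e_i=z_i,\quad i=1,\dots,n.
\tag{2.11}
$$

For $\lambda=0$ the vector $\mathbf e$ plays no part, and this is A). For $\lambda>0$ the constraints determine $\mathbf e$ from $u$, and $\lambda\Phi$ is the expression in B).

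By (2.8) the pair $(s,\mathbf c)$ satisfies the constraints. Any pair satisfying them is therefore $(s+v,\mathbf c+\mathbf f)$, where $v=\bar v+a\cdot F$ and $v(P_i)+\mu f_i=0$ for all $i$. Expand the square, and use (2.7) with $\sum c_i=0$:

$$
\Phi(s+v,\mathbf c+\mathbf f)-\Phi(s,\mathbf c)-\Phi(v,\mathbf f)
=2(a\cdot b+\mu\,\mathbf c'\mathbf f)
=2\sum_{i=1}^n c_i\bigl(v(P_i)+\mu f_i\bigr)=0 .
\tag{2.12}
$$

Since $\Phi(v,\mathbf f)\ge0$, the pair $(s,\mathbf c)$ is a minimizer. If $\Phi(v,\mathbf f)=0$, then $v$ is constant and $\mu\mathbf f=0$, so $v(P_1)=0$ and $v=0$. We have proved

**THEOREM 1.** *Let the weights satisfy* (2.3), *let $P_1,\dots,P_n$ be distinct, and let $\lambda\ge0$. Then $G_n$ is positive definite, and* (2.8) *has the unique solution* (2.9). *For the penalty $E$ on $\mathcal H$, the function* (2.10) *is the unique solution of* A) *if $\lambda=0$, and of* B) *if $\lambda>0$. In particular, for every real $m>1$ this holds for $J_m$ on $\mathcal H_m(S)$, with $G$ equal to*

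$$
K(P,P')=\frac1{4\pi}\sum_{\nu=1}^\infty\frac{2\nu+1}{\nu^m(\nu+1)^m}\,p_\nu(P\cdot P').
$$

The same proof gives the extension to general data noted in [12]. Replace the values $u(P_i)$ by linearly independent linear functionals $L_iu$ which are continuous for the norm $(\bar u^2+E(u))^{1/2}$, and suppose that $T=(L_11,\dots,L_n1)'\ne0$. In the coordinates (2.6) we have $L_iu=T_i\bar u+a\cdot F_i$ for some $F_i\in\ell^2$. Use $F_i$ in place of $F(P_i)$. Then $G(P,P_i)$ becomes $F(P)\cdot F_i=L_iG(P,\cdot)$, the entries of $G_n$ become $F_i\cdot F_j=L_{i(P)}L_{j(P')}G(P,P')$, and (2.7) reads

$$
a\cdot b=\sum_i c_iL_iu-\bar u\,T'\mathbf c .
$$

A solution of (2.8) with $\mathbf z=0$ has $|b|^2+\mu|\mathbf c|^2=0$. Thus $b=0$ and $\sum c_iL_i=0$, which forces $\mathbf c=0$ and then $d=0$. So (2.8) is uniquely solvable. The calculation (2.12) is unchanged, and uniqueness follows because a constant annihilated by every $L_i$ is zero. In this generality $G_n$ itself can be singular, as when $L_1u=\bar u$, so for $\lambda=0$ the coefficients should be taken from (2.8) rather than (2.9).

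## 3. Pseudo-splines and their kernels

For real $m>1$, let $Q_m$ and $R$ be the penalty (2.4) and the kernel (2.5) belonging to the weights

$$
\xi_\nu=\frac{\Gamma(\nu+1)}{(\nu+\frac12)\,\Gamma(\nu+2m)} .
\tag{3.1}
$$

When $2m$ is an integer these are the weights $[(\nu+\frac12)(\nu+1)\cdots(\nu+2m-1)]^{-1}$ of [12]. The positive numbers $\xi_\nu[\nu(\nu+1)]^m$ tend to $1$, by Stirling's formula, so they lie between two positive constants. Thus (2.3) holds, $Q_m$ and $J_m$ are each bounded by a constant multiple of the other, and $\mathcal H=\mathcal H_m(S)$. Theorem 1 applies, and it remains only to evaluate $R$.

Put

$$
q_r(x)=\int_0^1(1-h)^r(1-2hx+h^2)^{-1/2}\,dh .
\tag{3.2}
$$

For $r>0$ we may insert (2.2) and integrate term by term, since $\sum_\nu(1-h)^rh^\nu=(1-h)^{r-1}$ is integrable. The beta integral gives

$$
q_r(x)=\Gamma(r+1)\sum_{\nu=0}^\infty\frac{\Gamma(\nu+1)}{\Gamma(\nu+r+2)}\,p_\nu(x),\qquad |x|\le 1.
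$$

Taking $r=2m-2$ and removing the term $\nu=0$, we obtain

$$
R(P,P')=\frac1{2\pi}\left[\frac{q_{2m-2}(P\cdot P')}{\Gamma(2m-1)}-\frac1{\Gamma(2m)}\right].
\tag{3.3}
$$

Directly from (3.2), $q_r(1)=1/r$ for $r>0$. For $-1\le x<1$ set

$$
W=\frac{1-x}2,\qquad C=2\sqrt W,\qquad A=\ln\Bigl(1+\frac1{\sqrt W}\Bigr).
$$

The substitution $t=1-h$ gives

$$
q_r=\int_0^1\frac{t^r}{\rho(t)}\,dt,\qquad \rho(t)=\sqrt{t^2+4W(1-t)},\qquad \rho(0)=C,\quad\rho(1)=1 .
$$

Here $\rho>0$ on $[0,1]$ and $\rho'=(t-2W)/\rho$. If $W<1$, then $\rho>|t-2W|$, and $\ln(t-2W+\rho)$ is a primitive of $1/\rho$. Hence $q_0=\ln[(2-2W)/(C-2W)]=A$. If $W=1$, then $\rho=2-t$ and again $q_0=\ln2=A$. Integration of $\rho'$ gives $q_1-2Wq_0=1-C$. For $r\ge2$,

$$
\frac{d}{dt}\bigl(t^{r-1}\rho\bigr)=\frac{r\,t^r-(4r-2)W\,t^{r-1}+4(r-1)W\,t^{r-2}}{\rho},
$$

and the left side has integral $1$ over $[0,1]$. Therefore

$$
\begin{gathered}
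q_0=A,\qquad q_1=2AW-C+1,\\
r\,q_r=1+(4r-2)W\,q_{r-1}-4(r-1)W\,q_{r-2},\qquad r=2,3,\dots .
\end{gathered}
\tag{3.4}
$$

This completes the proof of

**THEOREM 2.** *Let $m>1$, let $P_1,\dots,P_n$ be distinct, and let $\lambda\ge0$. The penalty $Q_m$ is equivalent to $J_m$ on $\mathcal H_m(S)$. With $Q_m$ in place of $J_m$, problem* A) *(for $\lambda=0$) and problem* B) *(for $\lambda>0$) have the unique solution*

$$
s(P)=\sum_{i=1}^n c_iR(P,P_i)+d,
$$

*where $R$ is given by* (3.2) *and* (3.3), *$R_n=(R(P_i,P_j))$, $T=(1,\dots,1)'$, and $(\mathbf c,d)$ is the unique solution of*

$$
(R_n+n\lambda I)\mathbf c+dT=\mathbf z,\qquad T'\mathbf c=0 .
$$

*If $2m$ is an integer, then $q_{2m-2}(x)$ is given in closed form by* (3.4) *for $-1\le x<1$, and equals $1/(2m-2)$ at $x=1$.*

Theorem 2 of [12] is printed with $-dT$. The case $n=1$ shows that the sign must be plus, as it is in (2.10) of that paper.

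By induction, (3.4) expresses each $q_r$ as a linear combination of $A$, $C$ and $1$ whose coefficients are polynomials in $W$. The first three steps are shown in Table 1. Continuing to $r=10$ reproduces the corrected table in [13].

**TABLE 1.** *The first steps of the recurrence* (3.4).

| $r$ | $m$ | $q_r$ |
|---|---|---|
| $2$ | $2$ | $[A(12W^2-4W)-6CW+6W+1]/2$ |
| $3$ | $5/2$ | $[A(60W^3-36W^2)+C(8W-30W^2)+30W^2-3W+1]/3$ |
| $4$ | $3$ | $[A(840W^4-720W^3+72W^2)+C(220W^2-420W^3)+420W^3-150W^2-4W+3]/12$ |

The recurrence also identifies the polynomials that multiply the logarithm. They start with $1$ and $2W$ and satisfy (3.4) without its constant term. So do the functions $C^rp_r(\sqrt W)$, by the Legendre recurrence $rp_r(y)=(2r-1)yp_{r-1}(y)-(r-1)p_{r-2}(y)$. The coefficient of $A$ in $q_r$ is therefore $C^rp_r(\sqrt W)$ for every integer $r\ge0$.
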